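\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\title{An Optimal Eigenvalue Approach to the Trust Region Subproblem with Linear Inequalities, without Strong Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the extended trust region subproblem (eTRS), the minimization of a quadratic function over a ball in $\R^n$ cut by $m$ linear inequalities. For $m=1$, Salahi and Taati recover a global minimizer from an eigenvalue problem, provided that strong duality holds. We remove both restrictions. On every feasible instance, one approximate eigenvector and a block Krylov space give an exactly feasible, $\eps$-optimal point after $O((m+\log n)/\sqrt{\eps})$ products with the Hessian. We then prove that every randomized algorithm needs $\Omega(\min\{n,m/\sqrt\eps\})$ products. Together with the known lower bound for eigenvectors, this determines the matrix-vector complexity of eTRS up to a constant factor whenever $m\ge\log n$ or $n$ exceeds a fixed power of $1/\eps$.
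\end{abstract}

\section{Introduction}
Our subject is the extended trust region subproblem
\begin{align*}
p^*:=\min\quad & f(x):=x^TAx-2a^Tx\\
&\|x\|^2\le\Delta, \tag{eTRS}\\
&Bx\le c,
\end{align*}
in which $A\in\R^{n\times n}$ is symmetric, $B$ has rows $b_1^T,\dots,b_m^T$, and $\Delta>0$. We assume only that the feasible set $F$ is nonempty. The problem is the step computation of trust region methods under linear inequality constraints \cite{CGT}. In large instances $A$ is accessed through products $x\mapsto Ax$, and we measure cost by their number. Given a bound $L\ge\|A\|$, we call $x$ \emph{$\eps$-optimal} if
\[
x\in F\qquad\text{and}\qquad f(x)\le p^*+\eps L\Delta .
\]

The case $m=0$ is the classical trust region subproblem (TRS). It has no duality gap, and it can be solved with about $\eps^{-1/2}\log n$ products \cite{HaK,HK,CD}. This is optimal in high dimension \cite{SER}. A single inequality can already create a gap. Dimension conditions that exclude a gap are given in \cite{BE,JL,HS}, and a necessary and sufficient condition for $m=1$ follows from Ai and Zhang \cite{AZ}. Exact conic reformulations exist for one inequality \cite{SZ,BA} and for inequalities that do not intersect inside the ball \cite{BY}. For fixed $m$, the problem is polynomially solvable by enumerating faces \cite{BM,HS}. These general methods work with the full matrix $A$.

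For large instances with $m=1$, Salahi and Taati \cite[Theorem 4]{ST} solve the Lagrangian dual as a two-parameter eigenvalue problem. When strong duality holds, they read off a global minimizer, if necessary after a step along an eigenvector for $\lmin(A)$. When it fails, they obtain only a lower bound. Salahi, Taati and Wolkowicz \cite{STW} cover the remaining instances with $m=1$ by at most three generalized eigenvalue problems. Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite{HK} attain the TRS rate for any $m$ under a structural condition that makes a convex relaxation tight. We know of no published bound of this kind for unrestricted eTRS, and of no lower bound that grows with $m$.

We make two contributions.
\begin{itemize}
\item[(i)] We extend the recovery theorem of \cite{ST} to every $m$ and every feasible instance, with or without a duality gap. An $\eps$-optimal point costs $O((m+\log n)/\sqrt\eps)$ products. In particular, up to $\log n$ arbitrary inequalities can be added to TRS without changing the order of its cost.
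\item[(ii)] We prove that $\Omega(\min\{n,m/\sqrt\eps\})$ products are necessary, even for adaptive randomized algorithms with unlimited computing power. Thus the factor $m$, which is absent under the condition of \cite{HK}, is the true price of dropping that condition. This is the harder part of the paper.
\end{itemize}
Part (i) adapts the polynomial analysis of Krylov methods for TRS \cite{CD}; block Lanczos projection has also been applied to the two-ellipsoid problem \cite{SY}. Part (ii) uses the observation of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} that the unexplored part of a Wishart matrix is again Wishart, and the idea of truncated likelihood moments from \cite{SER}. Rectangular Wishart matrices are used for low-rank approximation in \cite{ZW}. The new step is to hide a word of an error-correcting code in the inverse of the matrix and to describe the code by the linear inequalities.

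\medskip\noindent\textbf{Notation}\\
Norms are Euclidean or spectral, and $\log$ is the natural logarithm. We write $r=\operatorname{Rank}(B)$ and $N=\operatorname{Null}(B)$, and $P$ is the orthogonal projector onto $N$. An \emph{algorithm} knows $a,B,c,\Delta,L$. It chooses its query vectors and its output as measurable functions of a random seed and the earlier products. Arithmetic is exact.

\section{Eigenvalue Reformulation without Duality Gap}
For $\sigma\ge0$ put $f_\sigma(x)=f(x)+\sigma(\|x\|^2-\Delta)$, so that $f_\sigma\le f$ on $F$. Let $\sigma_0=\max\{0,-\lmin(A)\}$. In the Lagrangian dual of eTRS the multiplier of the ball must be at least $\sigma_0$. Hence this dual is also the dual of the convex relaxation used in \cite{HK}, and its value is
\begin{equation}\label{dual}
d^*=\min_{x\in F}f_{\sigma_0}(x).
\end{equation}
A gap can occur because a step along an eigenvector for $\lmin(A)$ changes $Bx$. We therefore use the operator $\hat A=PA|_N$ on $N$, and set
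\[
\mu=\lmin(\hat A),\qquad \sigma=\max\{0,-\mu\}\le\sigma_0 .
\]
We assume $N\ne\{0\}$. Otherwise $r=n$, and all of $A$ can be read with $r$ products.

\begin{lemma}\label{step}
Let $v\in N$ be a unit vector with $v^TAv\le\mu+\eps'L$. For every $x\in F$ there is $\alpha\in\R$ such that $x+\alpha v\in F$ and $f(x+\alpha v)\le f_\sigma(x)+\eps'L\Delta$.
\end{lemma}
\begin{proof}
If $\sigma=0$ or $\|x\|^2=\Delta$, take $\alpha=0$. Otherwise $\mu=-\sigma$, and $\|x+\alpha v\|^2=\Delta$ has roots $\alpha_-<0<\alpha_+$. Both give feasible points, since $Bv=0$. The distribution on these roots with mean zero has second moment $-\alpha_-\alpha_+=\Delta-\|x\|^2$. Under it, the mean of $f(x+\alpha v)$ is
\[
f(x)+(\Delta-\|x\|^2)\,v^TAv\le f_\sigma(x)+\eps'L\Delta .
\]
One of the two roots is at least as good as the mean.
\end{proof}

With $\eps'=0$ the lemma gives
\[
p^*=\min_{x\in F}f_\sigma(x),\qquad 0\le p^*-d^*\le(\sigma_0-\sigma)\Delta .
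\]
Unlike \eqref{dual}, this reformulation is always exact. Its objective need not be convex, but it is convex on every affine space on which $Bx$ is constant. The next section shows that this is enough.

\section{Global Optimization without Strong Duality}
Two known results are needed.

\begin{theorem}[\cite{CGT}]\label{trs}
Let $\rho>0$, and let $z$ be a global minimizer of $w^TQw-2g^Tw$ over $\|w\|^2\le\rho$. Then there is $\lambda\ge0$ with $Q+\lambda I\succeq0$, $(Q+\lambda I)z=g$ and $\lambda(\rho-\|z\|^2)=0$.
\end{theorem}

\begin{theorem}[\cite{KW}]\label{lan}
Let $Q\succ0$ have order at most $n$, and let $\eps,\delta\in(0,1/2]$. From a uniformly random starting vector, $O(\eps^{-1/2}\log(n/\delta))$ Lanczos steps give a unit vector $v$ with $v^TQv\ge(1-\eps)\lmax(Q)$, with probability at least $1-\delta$.
\end{theorem}

Define the block Krylov space
\[
\cK_k=\operatorname{span}\{A^ja,\ A^jb_1,\dots,A^jb_m:\ 0\le j\le k\},\qquad \dim\cK_k\le(r+1)(k+1).
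\]

\begin{lemma}\label{kry}
For every $k\ge1$ there is $x\in F\cap\cK_k$ with $f_\sigma(x)\le p^*+4L\Delta/k^2$.
\end{lemma}
\begin{proof}
Write a global minimizer as $y+z$ with $y\in\operatorname{Range}(B^T)\subseteq\cK_0$ and $z\in N$. Put $\rho=\Delta-\|y\|^2$. If $\rho=0$, take $x=y$. Otherwise $z$ solves the TRS on $N$ with data $\hat A$, $g=P(a-Ay)$ and $\rho$. Let $\lambda$ be its multiplier from Theorem \ref{trs}, and put $H=\hat A+\lambda I$. Then
\begin{equation}\label{lam}
0\le\lambda-\sigma\le\lambda+\mu=\lmin(H).
\end{equation}
For $w\in N$, the optimality conditions give
$f(y+w)-p^*=(w-z)^TH(w-z)+\lambda(\rho-\|w\|^2)$.
Since $\lambda>\sigma$ forces $\|z\|^2=\rho$, it follows that
\begin{equation}\label{id}
f_\sigma(y+w)-p^*=(w-z)^TH(w-z)+(\lambda-\sigma)(\|z\|^2-\|w\|^2).
\end{equation}
If $H=0$, the right side vanishes by \eqref{lam}, and we take $x=y$.

Now let $\Lambda=\lmax(H)>0$. The identity $\varphi(\sin^2\alpha)=\sin^2(k\alpha)/(k^2\sin^2\alpha)$ defines a polynomial $\varphi$ of degree $k-1$. It satisfies $\varphi(0)=1$, and $0\le\varphi(u)\le1$ and $u\varphi(u)\le k^{-2}$ on $[0,1]$. Set
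\[
p(t)=(1-t/\Lambda)\,\varphi(t/\Lambda),\qquad w=z-p(H)z .
\]
The spectrum of $H$ has width at most $2L$. So every eigenvalue $t$ of $H$ satisfies $0\le p(t)\le1$ and $tp(t)\le(\Lambda-t)/k^2\le2L/k^2$. In particular $\|w\|\le\|z\|$, and $x=y+w$ is feasible.

Each $\cK_j$ contains $\operatorname{Range}(B^T)$ and is therefore invariant under $P$. Hence $g\in\cK_1$, and $H$ maps $\cK_j\cap N$ into $\cK_{j+1}\cap N$. Since $Hz=g$, the vector $w$ is obtained by applying the polynomial $(1-p(t))/t$ of degree $k-1$, evaluated at $H$, to $g$. Thus $x\in\cK_k$.

Finally, let $z_i$ be the coordinates of $z$ in an orthonormal eigenbasis of $H$, with eigenvalues $t_i$. By \eqref{lam} and \eqref{id},
\[
f_\sigma(x)-p^*\le\sum_iz_i^2t_i\big[p(t_i)^2+1-(1-p(t_i))^2\big]=2\sum_iz_i^2t_ip(t_i)\le\frac{4L\Delta}{k^2}.\qedhere
\]
\end{proof}

We can now state our main result.

\begin{theorem}\label{main}
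\leavevmode
\begin{itemize}
\item[1.] Let $v\in N$ be a unit vector with $v^TAv\le\mu+\eps'L$. For $k\ge1$, let $x_k$ minimize $f$ over $F\cap(\cK_k+\R v)$. Then
\[
f(x_k)-p^*\le(4k^{-2}+\eps')L\Delta .
\]
If $\eps'=0$ and $\cK_k=\cK_{k+1}$, then $x_k$ is a global minimizer of eTRS.
\item[2.] For $\eps,\delta\in(0,1/2]$, an $\eps$-optimal point of any feasible instance can be found with probability at least $1-\delta$ using
\[
O\big((r+\log(n/\delta))/\sqrt\eps\big)
\]
products with $A$.
\item[3.] There are absolute constants $c_0,\eps_0,m_0>0$ with the following property. Let $m,n\ge m_0$ and $0<\eps\le\eps_0$. An algorithm that returns an $\eps$-optimal point with probability at least $1/2$ on every instance needs at least
\[
c_0\min\{n,\ m/\sqrt\eps\}
\]
products in the worst case. This remains true for $a=0$, $\Delta=1$, indefinite $A$, and one fixed pair $(B,c)$ satisfying the Slater condition.
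\end{itemize}
\end{theorem}
\begin{proof}
For Item 1, apply Lemma \ref{step} to the point given by Lemma \ref{kry}. If $\cK_k=\cK_{k+1}$, then $\cK_j=\cK_k$ for all $j\ge k$, and we may let $j\to\infty$ in the bound. Item 2 is proved in Section \ref{alg} and Item 3 in Section \ref{low}.
\end{proof}

\begin{corollary}
There is an absolute constant $C$ with the following property. Let $\eps$ be sufficiently small and $n$ sufficiently large, and suppose that $m\ge\log n$ or $n\ge\eps^{-C}$. Then the worst-case number of products needed to find an $\eps$-optimal point with probability $1/2$ is
\[
\Theta\big(\min\{n,\ (m+\log n)/\sqrt\eps\}\big).
\]
\end{corollary}
\begin{proof}
The upper bound follows from Item 2 and the fact that $n$ products determine $A$. If $m\ge\log n$, Item 3 gives the lower bound.

Otherwise $n\ge\eps^{-C}$, and we need only a bound of order $\eps^{-1/2}\log n$. By the main theorem of \cite{SER}, that many products are needed to find a unit vector with Rayleigh quotient $(1-O(\eps))\lmax(M)$, for a random symmetric $M$ with $\lmax(M)=\|M\|$ of order one. Take $A=-M$, $a=0$, $\Delta=1$ and redundant inequalities, and normalize the output.
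\end{proof}

\section{Algorithm and Implementation}\label{alg}
Item 1 of Theorem \ref{main} leads to the following method. It needs no test for strong duality or for the hard case.

\medskip\hrule\smallskip\noindent\textbf{Algorithm}\smallskip\hrule
\begin{enumerate}
\item Compute a unit vector $v\in N$ with $v^TAv\le\mu+\eps L/2$.
\item Put $k=\lceil\sqrt{8/\eps}\,\rceil$. Compute an orthonormal basis $V$ of $\cK_k+\R v$, together with $AV$.
\item Minimize $h^T(V^TAV)h-2(V^Ta)^Th$ subject to $\|h\|^2\le\Delta$ and $BVh\le c$. Return $Vh$.
\end{enumerate}
\hrule

\subsection{Computing the vector $v$ and the basis}
The operator $2LI-\hat A$ on $N$ has its spectrum in $[L,3L]$, and applying it costs one product with $A$. By Theorem \ref{lan} with accuracy $\eps/6$, Step 1 succeeds with probability at least $1-\delta$ after $O(\eps^{-1/2}\log(n/\delta))$ products. In Step 2, the block Lanczos process uses one product per basis vector, so at most $(r+1)(k+1)+1$ in all. Step 3 uses none. Since $4k^{-2}+\eps/2\le\eps$, this proves Item 2 of Theorem \ref{main}.

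\subsection{Solving the reduced problem}
Step 3 is an eTRS with $O((r+1)/\sqrt\eps)$ variables, whatever the value of $n$. For $m=1$ it can be solved as in \cite{STW} or \cite{SZ}, and for fixed $m$ by the polynomial methods of \cite{BM,HS}. For unbounded $m$, eTRS is NP-hard, and Theorem \ref{main} makes no claim about the arithmetic cost of this step.

The dual value \eqref{dual} can be approximated to within $\eps L\Delta$ using $O(\eps^{-1/2}\log(n/\delta))$ products and projections onto $F$ \cite{HK}. So the cost in Item 2 also suffices to find the size of the duality gap to within $2\eps L\Delta$.

\section{Optimality of the Algorithm}\label{low}
This section proves Item 3 of Theorem \ref{main}. We construct instances whose solution amounts to maximizing $y^TW^{-1}y$ over the words $y$ of a code, where $W$ is a random matrix. The law of $W$ is tilted so that one word has an unusually large value. Every $\eps$-optimal point reveals this word, while an algorithm that uses few products cannot find it.

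\subsection{The hard instances}
We use the fact that low-density parity-check codes approach the Gilbert--Varshamov bound, in the following weak form.

\begin{theorem}[\cite{Gal}; see also {\cite[Theorem 2.14]{MRR}}]\label{ldpc}
For every $\beta\in(0,1)$ there are $\kappa_0>0$ and an integer $D\ge2$ such that, for every sufficiently large multiple $s$ of $D$, there is a binary linear code of length $s$, dimension at least $\kappa_0s$ and minimum distance at least $(1-\beta)s/2$. It can be chosen so that each parity check involves at most $D$ bits and each bit occurs in fewer than $D$ checks.
\end{theorem}

Fix $\eta=10^{-6}$ and $\beta=\eta/1600$, take $\kappa_0$ and $D$ from Theorem \ref{ldpc}, and put
\[
\kappa=\min\{\kappa_0,1/40000\},\qquad \gamma=100\sqrt\kappa\le\tfrac12,\qquad c_1=\eta\kappa/32000 .
\]
Choose $\alpha\in(0,1/2)$ with binary entropy at most $\kappa$. These are all absolute constants. Let $s$ be a large multiple of $D$, let $d\ge C_0s$ with $C_0$ chosen below, and put
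\[
\nu=4s,\qquad\theta=\gamma s\ge1 .
\]
Terms $o(1)$ tend to zero as $s\to\infty$, uniformly in $d$, in the codeword and in the algorithm.

\medskip\noindent\textbf{The code.}
Add checks that set single bits to zero until the dimension of the code is $\lceil\kappa s\rceil$, and discard dependent checks. This leaves $J\le s$ nonempty checks $I_1,\dots,I_J$, and each bit occurs in at most $D$ of them. Identify a binary word $(x_j)$ with the unit vector $((-1)^{x_j}/\sqrt s)\in\R^s$. Let $\cC$ be the set of codewords, and $\cC^+$ the set of words that violate at most $\alpha s$ checks. There are at most $2^{\kappa s}$ sets of at most $\alpha s$ checks, so
\begin{equation}\label{code}
|\cC|\ge2^{\kappa s},\qquad|\cC^+|\le2\cdot4^{\kappa s},\qquad y^Ty'\le\beta\quad\text{for distinct }y,y'\in\cC .
\end{equation}

\noindent\textbf{The constraints.}
Put $\ell=s+JD\le(D+1)s$. The variables are $(u,z)\in\R^\ell\times\R^d$, and $\Delta=1$. Write $\xi=(\mathbf 1-\sqrt{2\ell}\,u)/2$, where $\mathbf 1$ is the all-ones vector. The entries of $\xi$ are $s$ bits $\xi_j$ followed by $JD$ slack bits $\xi_{il}$. The linear constraints are
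\begin{equation}\label{con}
0\le\xi\le\mathbf 1,\qquad \Big|\sum_{j\in I_i}\xi_j-2\sum_{l=1}^D\xi_{il}\Big|\le\frac12\quad(i=1,\dots,J).
\end{equation}
These are at most $(2D+4)s$ inequalities, and they imply $\|u\|^2\le1/2$. The point $\xi_j=1/2$, $\xi_{il}=|I_i|/(4D)$, $z=0$ is strictly feasible. Define
\[
y(u)=\sqrt{2\ell/s}\,(u_1,\dots,u_s)^T,
\]
so that $\|y(u)\|\le1$ under \eqref{con}. Every codeword equals $y(u)$ for a feasible $u$ with binary $\xi$, and then $\|u\|^2=1/2$.

\medskip\noindent\textbf{The objective.}
Regard $\R^s$ as a coordinate subspace of $\R^d$. For a positive definite $W\in\R^{d\times d}$, let
\[
f(u,z)=-\|u\|^2+\frac{z^TWz}{9d}-2\omega\,z^Ty(u),\qquad \omega^2=\frac{\nu^3}{19440\,d^3}.
\]
The matrix $A$ of this form is indefinite, and a product with $A$ can be simulated by one product with $W$. Put
\[
Z(y)=\nu\,y^TW^{-1}y,\qquad\Gamma=\frac{9d\omega^2}{\nu}=\frac{s^2}{135\,d^2},\qquad\delta_0=100(D+1)\Gamma .
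\]
Completing the square gives
\begin{equation}\label{minz}
f(u,z)\ge-\|u\|^2-\Gamma Z(y(u)),\quad\text{with equality at }z=9d\omega W^{-1}y(u).
\end{equation}
Choose an integer $C_0\ge\max\{2D+4,\,3200/\eta\}$ so large that $d\ge C_0s$ implies
\begin{equation}\label{small}
\omega\sqrt{2(D+1)}\le1,\qquad2D\delta_0\le\alpha,\qquad200\sqrt{2\delta_0}\le\gamma/16 .
\end{equation}
Then $\|A\|\le2$ whenever $\|W\|\le9d$. We take $L=2$.

\medskip\noindent\textbf{The random matrix.}
Let $\cW_d$ be the law of $XX^T$, where $X\in\R^{d\times(d+\nu-1)}$ has independent standard normal entries. Under $\PP$, the matrix $W$ has law $\cW_d$ and is independent of the seed of the algorithm. Expectations $\E$ refer to $\PP$. By Proposition \ref{wish} in the Appendix, $Z(y)$ has the law of $\zeta=\nu/\chi^2_\nu$ for every unit vector $y$. Put $\psi(x)=\E\zeta^x$. For $y\in\cC$ define the tilted law
\[
\PP_y(S)=\E\big[Z(y)^\theta\,1_S\big]/\psi(\theta).
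\]
The hard instance is obtained by choosing $y^*\in\cC$ uniformly and drawing $W$ from $\PP_{y^*}$.

\subsection{What the products reveal}
Fix an algorithm that makes $q\le c_1d$ products with $W$. Proposition \ref{adapt} provides a filtration $\cF_0\subseteq\dots\subseteq\cF_q$ in which $\cF_t$ determines the seed and the first $t$ answers. It also provides $\cF_t$-measurable $s\times s$ matrices $0\preceq K_t\preceq M_t$, with $K_0=0$ and $M_0=I$, and $\cF_t$-measurable variables $w_t\sim\chi^2_{d+\nu-t}$. For every $y\in\R^s$, conditionally on $\cF_t$ under $\PP$,
\begin{equation}\label{post}
Z(y)\ \text{ has the law of }\ y^TK_ty+y^T(M_t-K_t)y\cdot\zeta .
\end{equation}
Moreover,
\begin{equation}\label{inc}
K_t\succeq K_{t-1},\qquad\operatorname{tr}(K_t-K_{t-1})\le\nu\|M_{t-1}\|/w_t .
\end{equation}
Thus $y^TK_ty$ is the part of $Z(y)$ that is known after $t$ products. Define the events
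\begin{align*}
G_t&=\{\|M_j\|\le100\text{ and }w_j\ge d/8\text{ for }1\le j\le t\}\in\cF_t,\\
G&=G_q\cap\{\|W\|\le9d\}\cap\{Z(y)\le100\|y\|^2\text{ for all }y\in\R^s\}.
\end{align*}

\begin{lemma}\label{good}
$\PP_y(G)=1-o(1)$ for every $y\in\cC$.
\end{lemma}
\begin{proof}
Let $x\in\R^s$ be a unit vector. By \eqref{post}, $\E\zeta\ge1$ and Jensen's inequality, the martingale $\E[Z(x)^s\mid\cF_t]$ is at least $(x^TM_tx)^s$. Append $Z(x)^s$ as its last term. By Doob's maximal inequality, the probability that $Z(x)$ or some $x^TM_tx$ exceeds $25$ is at most $\psi(s)25^{-s}$. Here $\psi(s)\le e^{s/2+1}$ by \eqref{psi}.

Apply this to a $1/2$-net of the unit sphere with at most $5^s$ points. A positive semidefinite form that is at most $25$ on the net has norm at most $100$. So the bounds on $Z$ and on all the $M_t$ fail with probability at most $5^{-s}e^{s/2+1}\le e^{1-s}$.

By \eqref{tails}, $\PP(w_t<d/8)\le e^{-d/16}$ and $\PP(\|W\|>9d)\le e^{-d/8}$. As $d\ge C_0s$, we obtain $\PP(G^c)\le4e^{-s}$. Since $1\le\psi(\theta)\le\psi(2\theta)\le\psi(s)$, the Cauchy--Schwarz inequality gives
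\[
\PP_y(G^c)\le(4e^{-s}\psi(s))^{1/2}=o(1).\qedhere
\]
\end{proof}

The next lemma is the core of the argument. The known part of $Z$ can become large on only a few codewords. Until it does so on a given word, the algorithm has too little evidence to single that word out.

\begin{lemma}\label{hide}
For every $\cF_q$-measurable unit vector $\hat y\in\R^s$,
\[
\frac1{|\cC|}\sum_{y\in\cC}\PP_y\big((\hat y^Ty)^2>1/8\big)=o(1).
\]
\end{lemma}
\begin{proof}
For $y\in\cC$, let $\tau=\tau(y)$ be the first $t\le q$ with $y^TK_ty\ge\eta$, and let $\tau=q$ if there is none. This is a stopping time. Define
\[
S_y=G_\tau\cap\Big(\{y^TK_\tau y\ge\eta\}\cup\{\tau=q,\ (\hat y^Ty)^2>1/8\}\Big)\in\cF_\tau .
\]
This event contains $G\cap\{(\hat y^Ty)^2>1/8\}$. By Lemma \ref{good}, it suffices to show that the average of $\PP_y(S_y)$ is $o(1)$.

On $G_t$, each of the first $t$ increments in \eqref{inc} has trace at most $3200s/d\le\eta$. Therefore
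\begin{equation}\label{tr}
\operatorname{tr}K_t\le\eta\kappa s/10\ \text{ on }G_t,\qquad y^TK_\tau y\le2\eta\ \text{ on }S_y .
\end{equation}

\noindent\textbf{Step 1. Few of the events $S_y$ occur together.}
Fix an outcome, and let $t\le q$ be the last index for which $G_t$ holds. Let $U$ be spanned by $\hat y$ and the eigenvectors of $K_t$ with eigenvalue above $\eta/2$, and let $\Pi$ be the projector onto $U$. By \eqref{tr}, $\dim U\le1+\kappa s/5$.

If $S_y$ occurs, then $\tau(y)\le t$, so $y^TK_ty\ge\eta$ or $(\hat y^Ty)^2>1/8$. Since $y^TK_ty\le\eta/2+100\|\Pi y\|^2$, both cases give $\|\Pi y\|^2\ge\eta/200=8\beta$. Take a $1/2$-net of the unit sphere of $U$ with at most $5^{\dim U}$ points. Some point $x$ of the net satisfies $x^Ty\ge\|\Pi y\|/2\ge\sqrt{2\beta}$. If $j$ codewords $y_1,\dots,y_j$ share the same $x$, then \eqref{code} gives
\[
2\beta j^2\le\|y_1+\dots+y_j\|^2\le j+\beta j^2,
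\]
so $j\le1/\beta$, as in the Johnson bound. Hence, for every outcome,
\begin{equation}\label{few}
\sum_{y\in\cC}1_{S_y}\le5^{1+\kappa s/5}/\beta .
\end{equation}

\noindent\textbf{Step 2. The tilt has little effect up to time $\tau$.}
Fix $y$, and write $Y_y=y^TM_\tau y>0$ and $p=y^TK_\tau y/Y_y\in[0,1]$. Applying \eqref{post} on each event $\{\tau=t\}$ shows that, given $\cF_\tau$, the variable $Z(y)$ has the law of $Y_y\,(p+(1-p)\zeta)$. By convexity of $x\mapsto x^\theta$,
\[
\E[Z(y)^\theta\mid\cF_\tau]\le Y_y^\theta\big(p+(1-p)\psi(\theta)\big)\le Y_y^\theta\,\psi(\theta),
\]
and hence
\begin{equation}\label{lr}
\PP_y(S_y)\le\E[Y_y^\theta1_{S_y}].
\end{equation}
In the other direction, $p+(1-p)\zeta\ge\zeta^{1-p}$. On $S_y\cap\{Y_y\ge1\}$ we have $p\le2\eta$ by \eqref{tr}. As $\psi$ is nondecreasing,
\[
\psi(2\theta)=\E Z(y)^{2\theta}\ge\psi(2\theta-4\eta\theta)\;\E\big[Y_y^{2\theta}1_{S_y\cap\{Y_y\ge1\}}\big].
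\]
Using \eqref{psi}, $\theta\ge1$ and $12\eta\gamma^2=0.12\kappa$, we conclude that
\begin{equation}\label{sec}
\E[Y_y^{2\theta}1_{S_y}]\le1+\exp\big(4\eta\theta(2\theta+1)/s\big)\le2e^{0.12\kappa s}.
\end{equation}

\noindent\textbf{Step 3. Averaging.}
Apply the Cauchy--Schwarz inequality to \eqref{lr}, jointly in $y$ and the outcome. By \eqref{code}, \eqref{few} and \eqref{sec},
\[
\frac1{|\cC|}\sum_{y\in\cC}\PP_y(S_y)\le\Big(2e^{0.12\kappa s}\cdot\frac{5^{1+\kappa s/5}}{\beta\,2^{\kappa s}}\Big)^{1/2}.
\]
This is $o(1)$, because $0.12+\frac15\log5<0.45<\log2$.
\end{proof}

\subsection{Nearly optimal points reveal the hidden word}
\begin{lemma}\label{land}
Let $y^*\in\cC$. With $\PP_{y^*}$-probability at least $9/10-o(1)$, the event $G$ occurs and the following hold:
\begin{itemize}
\item[1.] $1+\gamma/2\le Z(y^*)\le1+\gamma$;
\item[2.] $\|W^{-1}y^*\|^2\le120\,d/\nu^3$;
\item[3.] $Z(y)\le1+\gamma/4$ for all $y\in\cC^+$ with $(y^Ty^*)^2\le1/8$.
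\end{itemize}
\end{lemma}
\begin{proof}
The event $G$ is covered by Lemma \ref{good}. Note that a random vector independent of $Z(y^*)$ under $\PP$ has the same law under $\PP_{y^*}$.

1. The tilt multiplies the $\chi^2_\nu$ density of $\nu/Z(y^*)$ by a constant times $x^{-\theta}$. The result is the $\chi^2_{\nu-2\theta}$ density. So $Z(y^*)$ tends in probability to $(1-\gamma/2)^{-1}$, which lies strictly between the two bounds.

2. By Item 3 of Proposition \ref{wish} and Markov's inequality, $h=\nu W^{-1}y^*/Z(y^*)$ satisfies $\|h\|^2\le30d/\nu$ with probability at least $9/10$. Now use $Z(y^*)\le2$.

3. Fix such a word $y$, and put $b=y^Ty^*$ and $t=\gamma/40$. Let $w$ and $g$ be as in Item 2 of Proposition \ref{wish}. If $\nu/w\le1+t$, $|g|\le t\sqrt w$ and $Z(y^*)\le1+\gamma$, then
\[
Z(y)\le(1-b^2)(1+t)+(1+\gamma)(|b|+t)^2\le1+\gamma/8+3t\le1+\gamma/4 .
\]
By \eqref{tails}, the first condition fails with probability at most $e^{-st^2/4}$. When it holds, $w\ge2s$, so the second can fail only if $|g|>t\sqrt{2s}$. This has probability at most $2e^{-st^2}$. The total is at most $3e^{-st^2/4}=3e^{-25\kappa s/16}$. Since $25/16>\log4$, the union bound over $\cC^+$ is $o(1)$ by \eqref{code}.
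\end{proof}

Given a point $(u,z)$, round each entry of $\xi$ to a nearest element of $\{0,1\}$. Let $\hat y$ be the word formed by the first $s$ rounded entries.

\begin{lemma}\label{round}
On the event of Lemma \ref{land}, every feasible $(u,z)$ with $f(u,z)\le p^*+\Gamma\gamma/16$ satisfies $(\hat y^Ty^*)^2>1/8$.
\end{lemma}
\begin{proof}
Take a feasible $u^*$ with $y(u^*)=y^*$ and $\|u^*\|^2=1/2$, and put $z^*=9d\omega W^{-1}y^*$. Then $\|z^*\|^2\le9720\,d^3\omega^2/\nu^3=1/2$. So $(u^*,z^*)$ is feasible, and \eqref{minz} gives $p^*\le-\frac12-\Gamma(1+\gamma/2)$. Applying \eqref{minz} to $(u,z)$ and using $G$, we find
\begin{equation}\label{near}
\big(\tfrac12-\|u\|^2\big)+\Gamma(1+7\gamma/16)\le\Gamma Z(y(u))\le100\,\Gamma .
\end{equation}
Let $e_1,\dots,e_\ell\in[0,1/2]$ be the absolute rounding errors. Summing over all $\ell$ entries of $\xi$,
\[
\tfrac12-\|u\|^2=\frac2\ell\sum_j\xi_j(1-\xi_j)\ge\frac1\ell\sum_je_j .
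\]
Hence \eqref{near} gives $\sum_je_j\le\delta_0s$.

If $\hat y$ violates check $i$, rounding turns the $i$th expression in \eqref{con} into an odd integer, and so changes it by at least $1/2$. The changes of all these expressions add up to at most $D\sum_je_j$. Thus at most $2D\delta_0s\le\alpha s$ checks are violated, and $\hat y\in\cC^+$.

Also $\|y(u)-\hat y\|^2\le\frac4s\sum_je_j^2\le2\delta_0$. By $G$ and \eqref{small},
\[
|Z(y(u))-Z(\hat y)|\le200\sqrt{2\delta_0}\le\gamma/16 .
\]
With \eqref{near}, this gives $Z(\hat y)\ge1+3\gamma/8$. The claim follows from Item 3 of Lemma \ref{land}.
\end{proof}

\subsection{Proof of Item 3 of Theorem \ref{main}}
Put $c_2=\sqrt{\gamma/4320}$ and $\eps_0=(c_2/C_0)^2$. Given $m$, $n$ and $\eps\le\eps_0$, let $s$ be the largest multiple of $D$ not exceeding $\min\{m,n\}/(2C_0)$, and let
\[
d=\big\lfloor\min\{n/2,\ c_2s/\sqrt\eps\}\big\rfloor .
\]
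Then $d\ge C_0s$, $\ell+d\le n$ and $(2D+4)s\le m$. We reach exactly $n$ variables and $m$ inequalities by adding variables that occur only in the ball constraint and by repeating inequalities. This affects none of the arguments above. For $m_0$ large, $s$ is as large as required, and $d$ is at least an absolute constant times $\min\{n,m/\sqrt\eps\}$. Moreover,
\[
\eps L\Delta=2\eps\le2c_2^2s^2/d^2=\Gamma\gamma/16 .
\]

Suppose that an algorithm uses at most $c_1d$ products and succeeds with probability at least $1/2$ whenever $\|A\|\le2$. On other inputs, stop it after that many products with an arbitrary output. Run it on the hard instance. By Lemma \ref{good}, it succeeds with probability at least $1/2-o(1)$. By Lemmas \ref{land} and \ref{round}, its rounded output then satisfies $(\hat y^Ty^*)^2>1/8$ with probability at least $2/5-o(1)$. For large $s$ this contradicts Lemma \ref{hide}. Hence more than $c_1d$ products are needed. \qed

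\section{Conclusions}
Strong duality is not needed to solve eTRS by eigenvalue and Krylov computations. A least eigenvector of the Hessian compressed to $\operatorname{Null}(B)$, together with a block Krylov space, gives an $\eps$-optimal point of every feasible instance after $O((m+\log n)/\sqrt\eps)$ products. The term $m/\sqrt\eps$ cannot be reduced by more than a constant factor until it reaches the cost of reading the whole matrix. Our lower bound concerns finding a feasible, nearly optimal point. We leave open whether it also holds for estimating $p^*$ alone.

\section*{Appendix}
We use two standard tail bounds \cite{LM,DS}. For $t>0$ and a standard normal $i\times j$ matrix $X$,
\begin{equation}\label{tails}
\PP\big(\chi^2_j\le(1-t)j\big)\le e^{-jt^2/4},\qquad\PP\big(\|X\|\ge\sqrt i+\sqrt j+t\big)\le e^{-t^2/2}.
\end{equation}
The law $\cW_d$ is invariant under orthogonal conjugation, and $\cW_1=\chi^2_\nu$. Splitting the last $d-1$ rows of $X$ into components along and orthogonal to the first row gives the Bartlett decomposition
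\begin{equation}\label{bart}
W=\begin{bmatrix}w&\sqrt w\,g^T\\ \sqrt w\,g&gg^T+W'\end{bmatrix},
\end{equation}
where $w\sim\chi^2_{d+\nu-1}$, $g\sim\mathcal N(0,I_{d-1})$ and $W'\sim\cW_{d-1}$ are independent. For $x=(x_1,x')$, block inversion gives
\begin{equation}\label{inv}
x^TW^{-1}x=\frac{x_1^2}{w}+\Big(x'-\frac{x_1g}{\sqrt w}\Big)^T(W')^{-1}\Big(x'-\frac{x_1g}{\sqrt w}\Big).
\end{equation}

\begin{proposition}\label{wish}
Let $W\sim\cW_d$ with $d\ge\nu=4s$, and let $y,y^*$ be unit vectors with $b=y^Ty^*$.
\begin{itemize}
\item[1.] $Z(y^*)$ has the law of $\nu/\chi^2_\nu$, and
\begin{equation}\label{psi}
\psi(0)=1,\qquad0\le(\log\psi)'(x)\le(x+1)/s\quad(0\le x\le s).
\end{equation}
\item[2.] There are $w\sim\chi^2_{\nu+1}$ and $g\sim\mathcal N(0,1)$ such that $w$, $g$ and $Z(y^*)$ are independent and
\[
Z(y)=(1-b^2)\,\nu/w+Z(y^*)\big(b-\sqrt{1-b^2}\,g/\sqrt w\big)^2 .
\]
\item[3.] The vector $h=\nu W^{-1}y^*/Z(y^*)$ is independent of $Z(y^*)$, and $\E\|h\|^2\le3d/\nu$.
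\end{itemize}
\end{proposition}
\begin{proof}
Rotate so that $y^*$ is the last coordinate vector and $y=(0,\dots,0,\sqrt{1-b^2},b)^T$. Repeated use of \eqref{inv} with $x_1=0$ shows that the trailing $j\times j$ block of $W^{-1}$ is the inverse of a matrix with law $\cW_j$. The case $j=1$ gives the law of $Z(y^*)$. The case $j=2$, followed by one more use of \eqref{inv}, gives Item 2.

The formula for chi-square moments gives $(\log\psi)'(x)=\log(2s)-\Psi(2s-x)$, where $\Psi$ is the digamma function. Since $\log t-1/t\le\Psi(t)\le\log t$, this derivative lies between $0$ and $(x+1)/(2s-x)$. That proves \eqref{psi}.

For Item 3, let $X_1$ consist of the first $d-1$ rows of $X$, and let $x^T$ be the last row. Then $h=(-(X_1X_1^T)^{-1}X_1x,\ 1)$, while $\nu/Z(y^*)$ is the squared norm of the projection of $x$ onto $\operatorname{Null}(X_1)$. Given $X_1$ and $X_1x$, this squared norm has law $\chi^2_\nu$. This proves independence. Each diagonal entry of $(X_1X_1^T)^{-1}$ has the law of $1/\chi^2_{\nu+1}$, so
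\[
\E\|h\|^2=1+\E\operatorname{tr}(X_1X_1^T)^{-1}=1+\frac{d-1}{\nu-1}\le\frac{3d}{\nu}.\qedhere
\]
\end{proof}

The last proposition is a version of the conditioning lemma of \cite{BHSW} that keeps track of $W^{-1}$.

\begin{proposition}\label{adapt}
For every algorithm making $q<d$ products with $W\sim\cW_d$, there are $\cF_t$, $K_t$, $M_t$ and $w_t$ with the properties stated in Subsection 5.2, including \eqref{post} and \eqref{inc}.
\end{proposition}
\begin{proof}
We may assume that the queries are orthonormal: orthogonalize each query against the earlier ones, and replace a dependent query by any new direction. Let $\cF_0$ be generated by the seed. We show by induction that
\[
W=T_t+U_tW_tU_t^T,\qquad Z(y)=y^TK_ty+\nu\,(R_ty)^TW_t^{-1}(R_ty)\quad(y\in\R^s).
\]
Here $T_t,U_t,K_t,R_t$ are $\cF_t$-measurable, the columns of $U_t$ are an orthonormal basis of the orthogonal complement of the first $t$ queries, and $W_t\sim\cW_{d-t}$ is independent of $\cF_t$. The first identity shows that $\cF_t$ determines the first $t$ answers.

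For $t=0$, take $T_0=0$, $K_0=0$ and $U_0=I$, and let $R_0$ be the inclusion of $\R^s$ in $\R^d$. Suppose the claim holds for $t$. The next query is $\cF_t$-measurable and lies in the range of $U_t$. Make it the first column of $U_t$ by an $\cF_t$-measurable orthogonal change of basis, and transform $W_t$ and $R_t$ accordingly. By invariance, $W_t$ still has law $\cW_{d-t}$ and is independent of $\cF_t$.

Decompose $W_t$ by \eqref{bart} into $(w_{t+1},g,W_{t+1})$, and let $\cF_{t+1}$ be generated by $\cF_t$, $w_{t+1}$ and $g$. Absorb the terms involving $w_{t+1}$ and $g$ into $T_{t+1}$, and delete the first column of $U_t$. Let $\varrho^T$ be the first row of $R_t$ and $R'$ the remaining rows. By \eqref{inv}, the induction continues with
\[
K_{t+1}=K_t+\frac{\nu\,\varrho\varrho^T}{w_{t+1}},\qquad R_{t+1}=R'-\frac{g\varrho^T}{\sqrt{w_{t+1}}}.
\]
Put $M_t=K_t+R_t^TR_t$. For a fixed vector $x$, the variable $\nu x^TW_t^{-1}x$ has the law of $\|x\|^2\zeta$, as in the preceding proof. This gives \eqref{post}. Finally, $\|\varrho\|^2\le\|R_t\|^2\le\|M_t\|$ gives \eqref{inc}.
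\end{proof}

\end{document}
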